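# Knowledge-Free Classifier Design Is Nearly Minimax for Every Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about costs can be built into training, or it can be applied afterwards to estimated class probabilities. This paper determines how much the first route can gain. For every convex model of the conditional class probabilities, with $k$ classes and $m$ samples, we construct one estimator that never sees the knowledge. For every utility function, its plug-in decisions attain the distribution-free minimax regret of learners designed for that utility, up to a factor $O((k\ln km)^5)$. The utility may have any set of actions and may depend on the input in any way. The proof also identifies the minimax regret of every utility up to the same factor. A logarithmic factor is unavoidable, and without convexity the gap can be polynomial.

## 1 Introduction

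Learned predictors support decisions whose consequences differ from case to case. A missed diagnosis, for example, is much more serious for some patients than for others, and doctors often know which patients these are. It is natural to hand such knowledge to the learning algorithm.

Many methods do so. Lin et al. (2002) weighted the two classes of a support vector machine (SVM) by their costs. Scott (2011) analyzed surrogate losses for costs that vary with the example. Chen and Gao (2018) let an expert mark a region where false negatives are especially costly. They encoded this in a utility function and studied the convergence of a weighted SVM to the best rule. They also noted the lack of theory on whether integrating knowledge is efficient, and aimed at a way to design a model for any desired utility.

Efficiency has to be measured against the obvious alternative, which estimates the class probabilities without the knowledge and then takes the action that looks best (Elkan, 2001). This *plug-in* approach appears wasteful. A learner that knows the utility can ignore every input and every probability level that is irrelevant to it, and can succeed even when the probabilities cannot be estimated. Since the expert may mark any region, a union bound over utilities is of no use.

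We prove that the advantage is nevertheless only polylogarithmic when the model is convex. Let $\mathcal R_m(u)$ be the minimax regret of learners that know the utility $u$. There is a single estimator such that

$$\text{expected plug-in regret for }u\ \le\ C\,(k\ln km)^5\,\mathcal R_m(u)\qquad\text{for every }u .$$

The bound has no additive term and does not depend on the size of the costs or the complexity of the regions. Each utility is served at its own rate, fast or slow. Earlier guarantees for many utilities at once restrict the family of utilities, give one common rate, or have no inputs (Section 4.3).

Section 2 gives the background. Section 3 states the theorem, builds the estimator and analyzes it. Section 4 shows that a logarithm and convexity are both needed, and compares the result with earlier work. Section 5 concludes.

## 2 Background

We first fix notation and collect some elementary facts. We then recall the utility function that motivates the question.

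### 2.1 Notations and Preliminaries

Let $X$ be any set, let $Y=\{1,\dots,k\}$ with $k\ge2$, and let $\Delta$ be the set of probability vectors on $Y$. A distribution $\rho$ on $X\times Y$ has a marginal $\rho_X$ and a conditional probability function $\eta:X\to\Delta$. The learner receives $m$ independent samples from $\rho$.

To avoid measurability questions we take $\rho_X$ to have countable support. The proofs apply unchanged to any marginal for which the objects involved are measurable. The letter $C$ denotes absolute constants.

**Definition 1.** A **model** is a nonempty set $\mathcal F$ of functions $X\to\Delta$. We write $\rho\sim\mathcal F$ if $\eta\in\mathcal F$, with no further condition on $\rho_X$. The **range** at $x$ is $F(x)=\{\eta(x):\eta\in\mathcal F\}$.

A model is convex if, for example, it is defined by a bound on a kernel, Hölder or Besov norm, or by monotonicity or additivity.

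For $a,b\in\Delta$ put, with $0/0=0$,

$$H^2(a,b)=1-\sum_y\sqrt{a_yb_y},\qquad D(a,b)=\sum_y\frac{(a_y-b_y)^2}{a_y+b_y}.$$

Then $H$ is a metric and $H^2\le D/2\le1$. By Taylor's formula, the Kullback–Leibler divergence is

$$\mathrm{KL}(a\|b)=\sum_y\int_0^1\frac{(1-t)(a_y-b_y)^2}{(1-t)b_y+ta_y}\,dt. \tag{1}$$

If $|a_y-b_y|\le b_y$ for all $y$, this gives

$$\mathrm{KL}(a\|b)\le\sum_y\frac{(a_y-b_y)^2}{b_y}\le4\,\mathrm{KL}(a\|b). \tag{2}$$

Toss a coin that shows heads with probability $t$, and draw a label from $b$ on heads and from $a$ on tails. Let $I_t(a,b)$ be the mutual information between the coin and the label. Then

$$I_t(a,b)\le2\sqrt t,\qquad I_t(a,b)\le t\,\mathrm{KL}(b\|a),\qquad D/8\le I_{1/2}\le D/2. \tag{3}$$

The first inequality bounds the entropy of the coin. The second follows from $I_t(a,b)+\mathrm{KL}((1-t)a+tb\|a)=t\,\mathrm{KL}(b\|a)$. The third is (2) applied at the midpoint of $a$ and $b$.

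We use the Minkowski–Radon theorem (Bonnesen and Fenchel, 1934): if $M$ is a compact convex set of dimension $s$, a nonnegative affine function on $M$ is everywhere at most $s+1$ times its value at the centroid.

**Lemma 2.** Let $\Sigma\subset\Delta$ be finite, let $K$ be the convex cone it generates, and let $\mu$ be a convex combination of $\Sigma$ with all weights positive. Put $g(z)=\min\{t:t\mu-z\in K\}$. If $Z$ is a random point of $\operatorname{conv}\Sigma$ with mean $\mu$, then $g(Z)\ge1$ and $\mathbb E\,g(Z)\le k$.

**Proof.** Summing coordinates gives $g(Z)\ge1$. Let $M$ be the set of linear functionals $\ell$ on the span of $K$ with $\ell\ge0$ on $K$ and $\ell(\mu)=1$. It is compact, convex and of dimension at most $k-1$. By Farkas' lemma, $g(z)=\max_{\ell\in M}\ell(z)$. If $\bar\ell$ is the centroid of $M$, then $g\le k\bar\ell$ on $K$. Hence $\mathbb E\,g(Z)\le k\bar\ell(\mu)=k$. ∎

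### 2.2 The Knowledge-based SVM

In the setting of Chen and Gao (2018) there are two classes, and the knowledge consists of a region $\mathcal A\subset X$ and three numbers $c^+,c^-,\hat c$. A false positive costs $1$. A false negative costs $c^-/c^+$ outside $\mathcal A$ and $\hat c\,c^-/c^+$ inside it. The utility is minus the expected cost.

Their SVM uses the costs to weight the hinge loss, so it is retrained whenever the knowledge changes. Our benchmark is the best of all learners that use the knowledge, and in particular it includes this one.

## 3 Classifier Design for All Utility Functions

We first define general utility functions and state the main theorem. Next we study what makes a utility difficult. Finally we design the estimator and bound its regret.

### 3.1 Prior Knowledge and the Utility Function

An action is identified with its vector $w\in\mathbb R^k$ of payoffs under the $k$ labels.

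**Definition 3.** A **decision problem** is a bounded set $W\subset\mathbb R^k$ together with a choice, for each $p\in\Delta$, of an action $w(p)\in W$ maximizing $\langle w,p\rangle$. For nonzero $p\in\mathbb R^k_+$ put $w(p)=w(p/\|p\|_1)$. Define

$$\phi(a)=\langle w(a),a\rangle,\qquad B(a,p)=\phi(a)-\langle w(p),a\rangle,$$

$$G_t(a,b)=(1-t)\phi(a)+t\phi(b)-\phi((1-t)a+tb),\qquad G=G_{1/2}.$$

The function $\phi$ is convex. The number $B(a,p)\ge0$ is the loss from acting on the forecast $p$ when the truth is $a$. The **gap** $G_t$ is unchanged when a linear function is subtracted from $\phi$. Note that $I_t$ is the gap of the function $\sum_yp_y\ln p_y$.

**Definition 4.** A **utility function** $u$ assigns a decision problem $W_x$ to each $x\in X$, with payoffs bounded uniformly in $x$. The **regret** of a rule $h$ with $h(x)\in W_x$ is

$$\mathcal E_u(h)=\int\big[\phi_x(\eta(x))-\langle h(x),\eta(x)\rangle\big]\,d\rho_X(x).$$

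The **minimax regret** is $\mathcal R_m(u)=\inf_{\hat h}\sup_{\rho\sim\mathcal F}\mathbb E\,\mathcal E_u(\hat h)$, where $\hat h$ ranges over randomized learners that know $u$ and $\mathcal F$. The **plug-in rule** of an estimate $\hat\eta$ is $x\mapsto w_x(\hat\eta(x))$. Its regret is

$$\mathcal E_u(\hat\eta)=\int B_x(\eta(x),\hat\eta(x))\,d\rho_X(x).$$

This covers the utility of Section 2.2, input-dependent cost matrices, reject options and bounded proper losses.

**Definition 5.** An **$\varepsilon$-cube** is a nonempty finite set $S\subset X$ with functions $\eta_s\in\mathcal F$, $s\in\{\pm1\}^S$, that have the following property. Whenever $s$ and $s'$ differ only at $x$,

$$G_x(\eta_s(x),\eta_{s'}(x))\ge\varepsilon,\qquad\sum_{x'\in S}H^2(\eta_s(x'),\eta_{s'}(x'))\le\frac{|S|}{2m}.$$

Let $\varepsilon_m(u)$ be the supremum of the $\varepsilon\ge0$ for which an $\varepsilon$-cube exists.

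**Theorem 6.** For every convex model $\mathcal F$ and every $m\ge1$ there is a randomized estimator $\hat\eta$, depending only on $\mathcal F$ and $m$, such that for every utility function $u$,

$$\frac{\varepsilon_m(u)}8\ \le\ \mathcal R_m(u)\ \le\ \sup_{\rho\sim\mathcal F}\mathbb E\,\mathcal E_u(\hat\eta)\ \le\ C\,(k\ln km)^5\,\varepsilon_m(u).$$

For $k=2$ the estimator can be taken deterministic.

The middle inequality holds by definition. The first is proved next, and the last in Section 3.4.

### 3.2 The Difficulty of a Utility Function

The lower bound is the argument of Assouad (1983).

**Lemma 7.** $\mathcal R_m(u)\ge\varepsilon_m(u)/8$.

**Proof.** Take an $\varepsilon$-cube and let $\rho_X$ be uniform on $S$. Suppose that $s$ and $s'$ differ only at $x$. The two laws of the sample have Hellinger affinity at least $(1-1/(2m))^m\ge1/2$. By Le Cam's inequality $\int\min(P,P')\ge\frac12(\int\sqrt{PP'})^2$, they overlap in mass at least $1/8$. The regrets of any action at $x$ under $\eta_s$ and $\eta_{s'}$ add up to at least $2\varepsilon$. Averaging over $s$ and $x$ gives expected regret at least $\varepsilon/8$. ∎

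**Definition 8.** A convex set $L\subset\Delta$ is **$(\delta,\varepsilon)$-flat** for a decision problem if $G(a,b)\le\varepsilon$ for all $a,b\in L$ with $D(a,b)\le\delta$.

On a flat set, the decision problem is controlled by the logarithmic loss.

**Lemma 9.** Let $L$ be $(\delta,\varepsilon)$-flat.

(i) For $a,b\in L$ and $t\in\{1,\frac12,\frac14,\dots\}$, we have $G_t(a,b)\le2\varepsilon+48\,\varepsilon\,I_t(a,b)/\delta$.

(ii) If $a,p\in L$, $0<\lambda\le1$ and $p-\lambda(a-p)\in L$, then $B(a,p)\le C\varepsilon\,\big(1/\lambda+\mathrm{KL}(a\|p)/\delta\big)$.

**Proof.** (i) Put $z_t=(1-t)a+tb$. The identity

$$G(z_0,z_1)=G(z_0,z_{1/2})+2G(z_{1/4},z_{3/4})+G(z_{1/2},z_1)$$

holds for the gap of any function, and so also for $I_{1/2}$. On each of the three pairs on the right, $D$ lies between $D(a,b)/6$ and $D(a,b)/2$.

If $D(a,b)>\delta$, apply the identity repeatedly, stopping at pairs with $D\le\delta$. Each final pair has $D>\delta/6$, so it satisfies $G\le\varepsilon\le48\varepsilon I_{1/2}/\delta$ by (3). Summing gives $G(a,b)\le48\varepsilon I_{1/2}(a,b)/\delta$. Hence $G\le\varepsilon+48\varepsilon I_{1/2}/\delta$ for all pairs in $L$.

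For dyadic $t$ we have

$$G_t(a,b)=\sum_{s\in\{2t,4t,\dots,1\}}\frac{2t}{s}\,G(z_0,z_s),$$

and the same identity holds for $I$. The coefficients add up to at most $2$, which proves (i).

(ii) Take a power of two $t\in(\lambda/2,\lambda]$ and put $z_\pm=p\pm t(a-p)\in L$. Computing the gaps with $B(\cdot,p)$ in place of $\phi$ gives

$$t\,B(a,p)=G_t(p,a)+B(z_+,p)\le G_t(p,a)+2G(z_-,z_+).$$

By (3), $I_t(p,a)\le t\,\mathrm{KL}(a\|p)$. Since $z_\pm\ge0$, inequality (2) applies to $z_+$ and $p$. Together with (3) and the convexity of $\mathrm{KL}$, it gives

$$I_{1/2}(z_-,z_+)\le4\,\mathrm{KL}(z_+\|p)\le4t\,\mathrm{KL}(a\|p).$$

Now apply (i) to both gaps and divide by $t$. ∎

### 3.3 Design of the Knowledge-Free Estimator

Put $n=m+1$, $J=\lceil\log_2(2m)\rceil$ and $\delta_j=2^j/m$ for $0\le j\le J$. Let $\gamma$ be the largest power of two that is at most $1/(32m^2)$.

The design has three steps. We round the model, cover it by boxes, and solve a game whose rules do not mention the utility.

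**Lemma 10.** For each $x$ there are a set $Q(x)\subset F(x)$ with at most $q=(5k/\gamma)^k$ points and a map $a\mapsto\bar a$ from $F(x)$ to $Q(x)$ such that

$$\bar a=(1-\gamma)a+\gamma c\quad\text{for some }c\in F(x). \tag{4}$$

**Proof.** Let $s\le k-1$ be the dimension of the convex set $F(x)$. Choose an $s$-simplex in $F(x)$ with more than half the supremal volume. Every point of $F(x)$ then has barycentric coordinates in $[-2,2]$. Given $a$, choose $c$ in the simplex, with its first $s$ barycentric coordinates in $[0,1/k]$, so that those of $(1-\gamma)a+\gamma c$ are multiples of $\gamma/k$. At most $(4k/\gamma+1)^s$ points arise. ∎

Fix inputs $x_1,\dots,x_n$ and write $Q_i=Q(x_i)$. Let $V_0\subset\prod_iQ_i$ be the finite set of rounded vectors $(\overline{\eta(x_i)})_{i\le n}$ with $\eta\in\mathcal F$.

**Definition 11.** A **test** is a pair $(i,P)$ with $P\subset Q_i$ and $2\le|P|\le2k$. A set $V\subset V_0$ **shatters** a set of tests if their indices are distinct and the projection of $V$ to those indices contains the product of their sets $P$. (The empty set of tests is shattered exactly when $V\ne\emptyset$.) A set of tests is **$d$-thin** if $V_0$ shatters none of its subsets of size greater than $d$. A **box** is a product $L=\prod_iL_i$ with $L_i\subset Q_i$.

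The next theorem is what allows us to handle all utilities together. There may be very many thin sets, but one small family of boxes serves them all.

Its proof counts shattered sets, as in the disambiguation argument of Alon et al. (2021). The two kinds of moves are modelled on the protocols of Yannakakis (1991) and Lovász and Saks (1993).

**Theorem 12.** For every integer $d\ge1$ there is a family $\mathcal L$ of boxes with

$$\ln|\mathcal L|\le C\,d\,k^4\ln^2(km)$$

that has the following property. For every $v\in V_0$ and every $d$-thin set $A$, some $L\in\mathcal L$ contains $v$ and satisfies $P\not\subset L_i$ for all $(i,P)\in A$.

**Proof.** For a set $T$ of tests and $V\subset V_0$, define

$$\mathcal S(T,V)=\{S: V\text{ shatters }S,\text{ and }S\cup T\text{ is }d\text{-thin}\},\qquad\Phi(T,V)=|\mathcal S(T,V)|.$$

This family shrinks when $T$ grows or $V$ shrinks. Put $V_{i,a}=\{v'\in V:v'_i=a\}$ and $\kappa=1/(4k+2)$.

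Given $v$ and $A$, start from $(T,V)=(\emptyset,V_0)$ and make the following moves for as long as one is possible.

1. Replace $V$ by $V_{i,v_i}$ for some $i$, if this multiplies $\Phi$ by at most $1-\kappa$.
2. Add a test of $A$ to $T$, if this multiplies $\Phi$ by at most $1/2$.

Throughout, $v\in V$ and $T\subset A$. So the empty set is always counted, $\Phi\ge1$, and the process stops. In the final state write $\Phi=\Phi(T,V)$ and define

$$L_i=\{a\in Q_i:\Phi(T,V_{i,a})>(1-\kappa)\Phi\}.$$

No move of the first kind is possible, so $v\in L$.

Suppose that $e=(i,P)\in A$ and $P\subset L_i$. No move of the second kind is possible, so $\Phi(T\cup\{e\},V)>\Phi/2$. Therefore

$$\mathcal S(T\cup\{e\},V)\cap\bigcap_{a\in P}\mathcal S(T,V_{i,a})$$

has more than $(\frac12-2k\kappa)\Phi=\kappa\Phi$ members. Such a member $S$ contains no test with index $i$, because coordinate $i$ is constant on $V_{i,a}$. The set $S\cup\{e\}$ is shattered by $V$, and its union with $T$ is $d$-thin. It therefore lies in $\mathcal S(T,V)$, but in no $\mathcal S(T,V_{i,a})$. Thus more than $\kappa\Phi$ members of $\mathcal S(T,V)$ are missing from $\mathcal S(T,V_{i,a})$, which contradicts $a\in L_i$.

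It remains to count the boxes. Put $\beta=\ln(nq)$, so that $\beta\le Ck\ln(km)$. There are fewer than $e^{2k\beta}$ tests, and hence initially $\ln\Phi\le Cdk\beta$. There are at most $Cdk^2\beta$ moves of the first kind, each chosen from at most $e^\beta$ pairs $(i,a)$. There are at most $Cdk\beta$ moves of the second kind, each chosen from at most $e^{2k\beta}$ tests. These two lists of moves determine the box. So the logarithm of the number of boxes is at most $Cdk^2\beta^2$. ∎

For $1\le j\le J$, let $\mathcal L^j$ be the family for $d=2^{j+2}$. Put $L^0=\prod_iQ_i$.

**Definition 13.** A **type** is a tuple $\omega=(v,L^1,\dots,L^J)$ with $v\in V_0$ and $v\in L^j\in\mathcal L^j$ for all $j$. The **score** of a forecast $p\in\Delta$ at position $i$ is

$$\Lambda_{\omega,i}(p)=\sup B(v_i,p)\in[0,\infty].$$

The supremum is over all decision problems for which $\operatorname{conv}L^j_i$ is $(\delta_j,1)$-flat for every $0\le j\le J$.

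A **forecaster** outputs, for each $i$, a forecast $p_i$ that depends on $y_1,\dots,y_{i-1}$. Its **risk** at $\omega$ is $\mathbb E\,\frac1n\sum_i\Lambda_{\omega,i}(p_i)$, where the labels $y_i\sim v_i$ are independent.

There are finitely many types. For each input sequence, fix a finite mixture of forecasters whose largest risk over types is within $1$ of the infimum over all finite mixtures.

**The estimator.** Given the sample $(x_i,y_i)_{i\le m}$ and a query point $x$, proceed as follows.

1. Draw $i$ uniformly from $\{1,\dots,n\}$.
2. Draw a forecaster from the mixture for the sequence $(x_1,\dots,x_{i-1},x,x_i,\dots,x_m)$.
3. Give it $y_1,\dots,y_{i-1}$, and return its $i$-th forecast as $\hat\eta(x)$.

### 3.4 Error Analysis of the Knowledge-Free Estimator

We first show that every utility and every $\eta\in\mathcal F$ are described by a type. We then bound the score of a posterior mean. Duality turns this into a bound for all types.

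**Lemma 14.** Let $u$ be a utility function and let $\varepsilon>\varepsilon_m(u)$. For every $\eta\in\mathcal F$ there is a type $\omega$, whose vector $v$ is the rounding of $\eta$, such that

$$B_{x_i}(\eta(x_i),p)\le C\varepsilon\,\big(1+\Lambda_{\omega,i}(p)\big)\qquad\text{for all }i\text{ and all }p\in\Delta.$$

**Proof.** There is no $\varepsilon$-cube on a single point, and $H^2\le D/2$. So each range $F(x)$ is $(1/m,\varepsilon)$-flat for $W_x$. By Lemma 9(i) and (3), all pairs in $F(x)$ satisfy

$$G_\gamma\le20\varepsilon,\qquad\gamma\,G\le2\varepsilon. \tag{5}$$

Let $a=(1-\gamma)a'+\gamma c$ and $b=(1-\gamma)b'+\gamma c'$ with $a',b',c,c'\in F(x)$. Bound $\phi(a)$ and $\phi(b)$ from above by convexity, and bound $\phi(\frac{a+b}2)$ from below by (5). This gives

$$G(a,b)\le G(a',b')+\gamma G(c,c')+20\varepsilon\le G(a',b')+22\varepsilon. \tag{6}$$

For $1\le j\le J$, let $A_j$ be the set of tests $(i,P)$ such that $\operatorname{conv}P$ is not $(\delta_j,23\varepsilon)$-flat for $W_{x_i}$. We claim that $A_j$ is $2^{j+2}$-thin.

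Suppose that $V_0$ shatters $S\subset A_j$ with $|S|>2^{j+2}=4m\delta_j$. The inputs of these tests are distinct, because equal inputs always receive equal rounded values. For each $(i,P)\in S$, choose $a_i^\pm\in\operatorname{conv}P$ with $D(a_i^+,a_i^-)\le\delta_j$ and gap greater than $23\varepsilon$.

Given signs $s$, draw independent points $\xi_i\in P$ with means $a_i^{s_i}$. By shattering, some $\eta_\xi\in\mathcal F$ rounds to $\xi_i$ at each of these inputs. Put $\eta_s=\mathbb E\,\eta_\xi$, which belongs to $\mathcal F$ by convexity. Averaging (4) gives

$$a_i^{s_i}=(1-\gamma)\eta_s(x_i)+\gamma c_{s,i},\qquad c_{s,i}\in F(x_i).$$

In particular $H^2(\eta_s(x_i),a_i^{s_i})\le\gamma$.

Let $s$ and $s'$ differ only at $i$. By (6), the gap between $\eta_s(x_i)$ and $\eta_{s'}(x_i)$ exceeds $\varepsilon$. By the triangle inequality, the squared Hellinger distance between $\eta_s$ and $\eta_{s'}$ is at most $\delta_j+8\gamma$ at $x_i$ and at most $4\gamma$ at the other inputs of $S$. The total is at most $\delta_j+8\gamma|S|\le|S|/(2m)$. We have found an $\varepsilon$-cube, which is impossible. The claim follows.

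Theorem 12 now gives $L^j\in\mathcal L^j$ that contains $v$ and contains no test of $A_j$. By Carathéodory's theorem, any two points of $\operatorname{conv}L^j_i$ lie in the convex hull of at most $2k$ points of $L^j_i$. Hence $\operatorname{conv}L^j_i$ is $(\delta_j,23\varepsilon)$-flat. This also holds for $j=0$, since $\operatorname{conv}Q_i\subset F(x_i)$.

Rescaling the payoffs gives $B_{x_i}(v_i,p)\le23\varepsilon\,\Lambda_{\omega,i}(p)$. Finally, (4), (5) and $B\ge0$ give

$$(1-\gamma)B_{x_i}(\eta(x_i),p)\le B_{x_i}(v_i,p)+20\varepsilon.\qquad∎$$

In the next theorem the decision problem is chosen after the truth $v$ is revealed. This corresponds to an expert whose knowledge may depend on the true distribution.

**Theorem 15.** Let $v$ be a random point of $\Delta$ on a finite probability space. Let $\mathcal G_0\subset\dots\subset\mathcal G_{J+1}$ be $\sigma$-fields with $v$ measurable in the last one. Put $\mu_j=\mathbb E[v\mid\mathcal G_j]$, and let $\Sigma_j$ be the conditional support of $v$ given $\mathcal G_j$.

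Let $\Lambda$ be the supremum of $B(v,\mu_0)$ over all decision problems for which $\operatorname{conv}\Sigma_j$ is $(\delta_j,1)$-flat for every $0\le j\le J$. Then

$$\mathbb E\,\Lambda\le C\,kJ^2\sum_{j=0}^J\Big(k+\frac{\mathbb E\,\mathrm{KL}(\mu_{j+1}\|\mu_j)}{\delta_j}\Big).$$

**Proof.** Let $K_j$ and $g_j$ be the cone and the function of Lemma 2 for $\Sigma_j$ and $\mu_j$. The cones decrease with $j$, and all contain $v=\mu_{J+1}$. Fix an outcome of positive probability and an admissible decision problem. The proof has three parts.

*Part 1: shifting the forecasts away from $v$.* For $1\le j\le J$ put

$$\Gamma_j=\sum_{l=j}^Jg_l(v),\qquad h_j=\frac1{2J\,\Gamma_j},\qquad\tau_j=h_1+\dots+h_j,$$

and set $\tau_0=0$ and $\Gamma_{J+1}=1$. Since $\Gamma_l\ge g_j(v)$ for $l\le j$, we have $\tau_j\le1/(2g_j(v))\le1/2$. For $0\le j\le J$ define

$$p_j=\mu_j-\tau_jv,\qquad a_j=\mu_{j+1}-\tau_jv.$$

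Both vectors have coordinate sum $1-\tau_j$, and the bounds on the $\tau_j$ give

$$p_j-\tfrac12\mu_j\in K_j,\qquad a_j-\tfrac12\mu_{j+1}\in K_{j+1}\subset K_j. \tag{7}$$

For $j<J$, the function $\ell=B(\cdot,p_j)-B(\cdot,p_{j+1})$ is linear. It satisfies $\ell(p_{j+1})\ge0$ and $\ell(a_j)\le B(a_j,p_j)$. Since $a_j=p_{j+1}+h_{j+1}v$, we obtain

$$B(v,p_j)-B(v,p_{j+1})\le B(a_j,p_j)/h_{j+1}.$$

Also $a_J=(1-\tau_J)v$, so $B(v,p_J)\le2B(a_J,p_J)$. Summing, and using $p_0=\mu_0$, gives

$$B(v,\mu_0)\le2J\sum_{j=0}^J\Gamma_{j+1}\,B(a_j,p_j). \tag{8}$$

*Part 2: bounding one term.* Put $\lambda=1/(2g_j(\mu_{j+1}))$. Then

$$p_j-\lambda a_j=(p_j-\tfrac12\mu_j)+(\tfrac12\mu_j-\lambda\mu_{j+1})+\lambda\tau_jv\in K_j .$$

Hence $p_j-\lambda(a_j-p_j)\in K_j$ as well. After dividing by $1-\tau_j$, we may apply Lemma 9(ii) in $K_j\cap\Delta=\operatorname{conv}\Sigma_j$.

We have $a_j-p_j=\mu_{j+1}-\mu_j$. By (7), $p_j\ge\mu_j/2$ and $a_j\ge\mu_{j+1}/2$ coordinatewise. So the homogeneous expression (1), evaluated at $(a_j,p_j)$, is at most $2\,\mathrm{KL}(\mu_{j+1}\|\mu_j)$. It follows that

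$$B(a_j,p_j)\le CZ_j,\qquad Z_j=g_j(\mu_{j+1})+\mathrm{KL}(\mu_{j+1}\|\mu_j)/\delta_j .$$

*Part 3: taking expectations.* Neither $\Gamma_{j+1}$ nor $Z_j$ depends on the decision problem, so (8) gives $\Lambda\le CJ\sum_j\Gamma_{j+1}Z_j$. The variable $Z_j$ is $\mathcal G_{j+1}$-measurable. By Lemma 2 and the tower property, $\mathbb E[\Gamma_{j+1}\mid\mathcal G_{j+1}]\le kJ$ and $\mathbb E\,g_j(\mu_{j+1})\le k$. The theorem follows. ∎

**Corollary 16.** For every input sequence, the mixture chosen in Section 3.3 has risk at most $C(k\ln km)^5$ at every type.

**Proof.** Draw the type from a prior with full support, and use the forecast $p_i=\mathbb E[v_i\mid y_{<i}]$. For $0\le j\le J$ put $\mu_{j,i}=\mathbb E[v_i\mid y_{<i},L^1,\dots,L^j]$, and put $\mu_{J+1,i}=v_i$.

The conditional support of $v_i$ at stage $j$ lies in $L^j_i$. So Theorem 15 bounds $\mathbb E\,\Lambda_{\omega,i}(p_i)$. For $j<J$, the chain rule for mutual information, used as in Yang and Barron (1999), gives

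$$\sum_{i=1}^n\mathbb E\,\mathrm{KL}(\mu_{j+1,i}\|\mu_{j,i})=I(L^{j+1};y_1,\dots,y_n\mid L^1,\dots,L^j)\le\ln|\mathcal L^{j+1}|.$$

By Theorem 12, this is at most $Cn\delta_jk^4\ln^2(km)$. For $j=J$, each term is at most $\ln k$, and $\delta_J\ge1$. Hence the risk averaged over the prior is at most $M=C(k\ln km)^5$. In particular, the vector of risks of this forecaster is finite.

Consider the convex hull of these risk vectors, as the prior varies. Suppose that it contains no vector with all coordinates below $2M$. By separation, there is a probability vector $\pi$ on types under which every vector in the hull has average at least $2M$. But the forecaster for the prior $\frac23\pi+\frac13\,\text{uniform}$ has $\pi$-average risk at most $3M/2$. This contradiction shows that some finite mixture has all risks below $2M$. ∎

**Proof of Theorem 6.** Fix $u$, $\rho\sim\mathcal F$ and $\varepsilon>\varepsilon_m(u)$. Inserting an independent query point into the sample gives $n$ independent inputs. Therefore

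$$\mathbb E\,\mathcal E_u(\hat\eta)=\mathbb E\,\frac1n\sum_{i=1}^nB_{x_i}(\eta(x_i),p_i),$$

where the forecaster is run on $n$ independent examples from $\rho$.

Condition on the inputs and take the type from Lemma 14. By (4), $v_i\ge(1-\gamma)\eta(x_i)$ coordinatewise. So the true probability of any label sequence is at most $(1-\gamma)^{-n}\le2$ times its probability under $v$. Lemma 14 and Corollary 16 then bound the conditional expectation by $C(k\ln km)^5\varepsilon$. Let $\varepsilon$ decrease to $\varepsilon_m(u)$.

For $k=2$, the simplex is an interval, and $B(a,p)$ does not decrease as $p$ moves away from $a$. Indeed, if $p$ lies between $a$ and $p'\neq p$, the affine function $\langle w(p)-w(p'),\cdot\rangle$ is nonnegative at $p$ and nonpositive at $p'$, so it is nonnegative at $a$. Replacing $\hat\eta(x)$ by its median over the internal randomness therefore at most doubles the regret. ∎

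## 4 Discussions

We first illustrate the scope of Theorem 6. We then give two lower bounds that limit any improvement, and finally compare with earlier results. In this section $k=2$, the labels are $\pm1$, and $\eta(x)$ denotes the probability of $+1$.

### 4.1 The Generality of the Estimator

Theorem 6 does not require $\eta$ to be estimable. Let $\mathcal F$ consist of all coordinatewise nondecreasing functions $[0,1]^2\to[0,1]$. Its values on an antichain are unconstrained, so the minimax regret of ordinary classification does not tend to zero.

Now let a utility charge one unit for errors on a chain $\mathcal A$ and nothing elsewhere. A learner that knows $\mathcal A$ only has to find a threshold, and has regret $O(m^{-1/2})$. Our estimator attains this rate, up to logarithms, for every chain without being told which one matters. The family of chains has infinite VC dimension.

### 4.2 What Knowledge Integration Can Gain

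Below, $N_x$ is the number of samples at $x$. We use the fact that a binomial count $N$ with parameters $m$ and $r$ satisfies $\mathbb E\,(N+1)^{-1}\le1/(mr)$.

The first lower bound uses the superefficiency argument of Brown and Low (1996).

**Theorem 17.** There is a convex model with the following property. For all large $m$ and every estimator $\hat\eta$, some utility function satisfies

$$\sup_{\rho\sim\mathcal F}\mathbb E\,\mathcal E_u(\hat\eta)\ge\frac{\ln m}{48}\,\mathcal R_m(u)>0 .$$

**Proof.** Let $X=\mathbb N$ and $\mathcal F=\{\frac12+\theta:\sum_x|\theta(x)|\le\frac12\}$. Let $u_{\mathcal A}$ be minus the squared loss on $\mathcal A$ and zero elsewhere. Its plug-in regret is $\int_{\mathcal A}(\hat\theta-\theta)^2d\rho_X$, where $\hat\theta=\hat\eta-\frac12$. For nonempty $\mathcal A$, its minimax regret is positive by Lemma 7.

For $\mathcal A=\{x\}$, use the empirical frequency, or $\frac12$ if $N_x=0$. Its mean squared error is at most $1/(2(N_x+1))$, so $\mathcal R_m(u_{\{x\}})\le1/(2m)$.

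For $\mathcal A=X$, soft-threshold the empirical value of $\theta(x)$ at level $\sqrt{\ln m/N_x}$. By Hoeffding's inequality, the squared error is at most $\min\{\theta(x)^2,8\ln m/(N_x+1)\}$, except with probability $2m^{-2}$. Using $\min(a,b)\le a^{1/3}b^{2/3}$ and Hölder's inequality, the expected regret is at most

$$\Big(\frac{8\ln m}m\Big)^{2/3}\sum_x\rho_X(x)^{1/3}|\theta(x)|^{2/3}+\frac2{m^2}\le C\Big(\frac{\ln m}m\Big)^{2/3}.$$

Suppose that the assertion fails for $u_X$. Let $\rho_X$ be uniform on $N=\lceil m^{3/4}\rceil$ points, and put $t^2=N\ln m/(12m)$. Under $\theta=0$, Markov's inequality gives a point $x$ with

$$\Pr(|\hat\theta(x)|>t/2)\le Cm^{-5/12}\ln m.$$

The likelihood ratio of $\theta=t\mathbf 1_{\{x\}}$ against $\theta=0$ has second moment $(1+4t^2/N)^m\le m^{1/3}$. By the Cauchy–Schwarz inequality, the same event has probability at most $1/2$ under this alternative when $m$ is large. The expected regret for $u_{\{x\}}$ is then at least $t^2/(8N)=\ln m/(96m)$. ∎

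Without convexity, the utilities of Section 2.2 already give a polynomial gap.

**Theorem 18.** There is a non-convex model with the following property. For every $m\ge2$ and every estimator $\hat\eta$, there is a region $\mathcal A$ whose utility, with $c^-/c^+=1/3$ and $\hat c=3$, satisfies

$$\mathcal R_m(u)\le Cm^{-3/4}\ln m,\qquad\sup_{\rho\sim\mathcal F}\mathbb E\,\mathcal E_u(\hat\eta)\ge m^{-1/2}/256 .$$

**Proof.** Let $X=\mathbb N$ and $\mathcal F=\{\frac12+\frac s4\mathbf 1_M:s=\pm1,\ M\text{ finite}\}$. Outside $\mathcal A$, the decision $-1$ is always optimal. Inside $\mathcal A$, deciding $-s$ costs regret $\frac12$ on $M$, and no other decision costs anything. The plug-in rule decides $+1$ on $\mathcal A$ exactly when $\hat\eta\ge\frac12$.

*Upper bound.* Let $1\le|\mathcal A|\le2\sqrt m$ and $t=2\sqrt{\ln m}$. For $x\in\mathcal A$, let $Z_x$ be the sum of the labels at $x$ divided by $\sqrt{N_x}$, or $0$ if $N_x=0$. If some $|Z_x|>t$, use its sign on all of $\mathcal A$. Otherwise use the sign of $\sum_xZ_x$.

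Given the inputs, $Z_x$ has mean $\frac s2\sqrt{N_x}\,\mathbf 1_M(x)$. By Hoeffding's inequality, except with probability $C/m$, every $Z_x$ is within $t$ of its mean and their sum is within $t\sqrt{|\mathcal A|}$ of its mean. On this event the first case returns $s$. In the second case, $\sqrt{N_x}\le4t$ on $M\cap\mathcal A$, and so

$$s\sum_xZ_x\ge N/(8t)-t\sqrt{|\mathcal A|},$$

where $N$ counts the samples in $M\cap\mathcal A$. An error thus requires $N\le T=8t^2\sqrt{|\mathcal A|}$. Since $\rho_X(M\cap\mathcal A)\Pr(N\le T)\le(T+1)/m$, the bound on $\mathcal R_m(u)$ follows.

*Lower bound.* Let $\rho_X$ be uniform on $\{1,\dots,m\}$ and let $s$ be a fair sign. Put each of these points in $M$ independently with probability $r=1/(8\sqrt m)$, and take $\mathcal A=M$.

Fix $x$ and condition on $x\in M$ and $N_x=0$, an event of probability at least $r/4$. Given $s$ and the inputs, the labels at different points $x'$ are independent. Those at $x'$ have chi-square divergence $r^2((5/4)^{N_{x'}}-1)$ from fair coins. So the expected Kullback–Leibler divergence of all the labels from fair coins is at most $r^2m\,e^{1/2}\le1/32$.

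By Pinsker's inequality, the laws of the sample for the two signs are within total variation distance $1/4$. Hence the decision at $x$ is wrong with probability at least $3/8$. By Markov's inequality, $|M|>2\sqrt m$ has conditional probability at most $1/8$. The expected regret on the event $|M|\le2\sqrt m$ is therefore at least $\frac12\cdot\frac r4\cdot\frac14=m^{-1/2}/256$. Some $s$ and some $M$ with $1\le|M|\le2\sqrt m$ attain this bound. ∎

### 4.3 Comparisons to Other Schemes

*Plug-in rules for one loss.* Kearns and Schapire (1994) distinguished learning a decision rule from learning the probabilities. Yang (1999) showed that for rich function classes the two tasks have the same minimax rate. Audibert and Tsybakov (2007) proved that plug-in rules are optimal for Hölder classes under margin conditions. Such conditions involve the marginal and are not covered here. Elmachtoub et al. (2023) compared the two routes asymptotically for parametric models. Theorem 6 treats every convex model and every utility with one estimator. Its description of $\mathcal R_m(u)$ by the hardest cube is in the spirit of Donoho et al. (1990).

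*Omniprediction.* Gopalan et al. (2022) introduced predictors that serve many losses, and Okoroafor et al. (2025) and Noarov and Roth (2026) sharpened their sample complexity. Balakrishnan et al. (2025) allowed the loss to be restricted to a region from a family of finite VC dimension. These results do not assume $\eta\in\mathcal F$, but they give a common error bound over a prescribed family of losses and regions.

Hu and Peale (2023) are closer to our setting. They assume a model for $\eta$ and characterize multicalibration against a prescribed class of tests by a mutual shattering dimension. Theorem 6 needs no prescribed class and matches the rate of each utility separately.

*Optimality loss by loss.* Frongillo et al. (2026) asked for an online forecaster with the optimal regret for every proper loss. The preprint *Near-Optimal Regret in U-Calibration for Every Proper Loss* (2026) achieves this within a factor $k\log T$ over $T$ rounds. This is the closest guarantee in form. In that problem the outcomes are adversarial, there are no inputs, and the benchmark is a constant forecast. Dependence of the utility on the input is the main difficulty here, and it is what Theorem 12 resolves.

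## 5 Conclusion

For a correctly specified convex model, building the utility into training improves the distribution-free minimax regret by at most a factor $C(k\ln km)^5$. One estimator can be trained in advance, and experts can supply their regions, costs and actions later. Their knowledge may depend on the true distribution in any way, provided it does not depend on the training sample. Integration can gain a logarithmic factor in convex models and a polynomial factor in non-convex ones.

The result is statistical, and the estimator is not computationally efficient. It remains open to find an efficient version for kernel models, and to determine the exact power of the logarithm, which lies between $1$ and $5$.
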